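# Stale Gradients in Place of Randomness: Deterministic Zeroth-Order Descent with Logarithmically Many Queries per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order (ZO) method in dimension $n$ usually either spends order $n$ function values on each gradient or uses a random estimator. Liang, Sun, Wang and Rakita (2026) proposed reusing stale finite differences instead, but their guarantee saves no queries. We prove that deterministic reuse gives polynomial savings under non-Euclidean smoothness, and we exhibit a geometry where it cannot.

Our method spends $O(\log n)$ values per step on average. For convex functions that are $L$-smooth in $\ell_\infty$, under arbitrary convex constraints, it converges like proximal gradient descent with a step size of order $1/(L\log^3n)$. An accelerated version reaches accuracy $\varepsilon$ on a ball of radius $R$ with $\tilde O(n\sqrt{LR^2/\varepsilon})$ values. This holds for spectral norms and for every norm invariant under permutations and sign changes. On the cube it matches the lower bound for randomized methods up to logarithms. Sign invariance alone is not enough: for some sign-invariant norm, every deterministic method needs $\tilde\Omega(nLR^2/\varepsilon)$ values.

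## 1 Introduction

ZO optimization applies when an objective can be evaluated but not differentiated. Full finite differences are accurate and expensive. Random directions are cheap and noisy.

Coherent Coordinate Descent (CoCD) of Liang et al. (2026) takes a third route. It stores a gradient estimate, refreshes $B$ entries per step, and moves along the whole buffer. The hope is that gradients change slowly enough for a few deterministic queries to do the work of a full gradient.

Their analysis does not deliver this. For $B=1$ its stability condition requires a step size $\alpha=O(1/(Ln^2))$. Part of the loss belongs to the method: on $f(x)=Lx_1^2/2$, a cycle of undamped CoCD multiplies $x_1$ by $1-n\alpha L$. Part belongs to the Euclidean setting, where accelerated descent with full finite differences is already optimal at moderate accuracy (Dorn et al., 2026).

We therefore measure smoothness in a general norm and use two facts. First, along a convex descent trajectory, the *square* of the gradient drift is bounded by the decrease of the objective. Second, a drift that is small in a norm such as $\ell_1$ can be approximated from few measurements. These facts balance when a drift over $k$ steps is measured with $k$ finite differences. Summing over dyadic $k$ costs $O(\log n)$ queries per step.

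With $Q=LR^2/\varepsilon$, the contributions are:

- **Gradient tracking.** Dyadic Coherent Descent (DCD) follows the gradient deterministically with $O(\log n)$ values per step. It needs no sparsity assumption and allows any convex regularizer (Theorems 5.2 and 5.3).
- **Optimal complexity without randomness.** Accelerated DCD uses $\tilde O(n\sqrt Q)$ values for all symmetric norms and layerwise spectral norms. On the cube, the previous deterministic rate was $nQ$ for $Q\le n$ (Corollary 5.6).
- **A limit of determinism.** For some sign-invariant norm, no deterministic method improves on $nQ$ by more than a logarithm (Theorem 5.8).

## 2 Related Works

### 2.1 Zeroth-Order Optimization

Nesterov and Spokoiny (2017) obtain $O(n\sqrt Q)$ in Euclidean space. Wu et al. (2026) prove a matching deterministic lower bound, and Dorn et al. (2026) prove a randomized one. The latter leave a gap for general norms. Peng et al. (2026) study the price of determinism when the curvature trace is bounded.

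Theorem 5.8 uses the batched adversary of Wu et al. with a new norm. That norm is inspired by the saturation constructions of Szarek and Tomczak-Jaegermann (2005).

### 2.2 Coordinate Descent and Non-Euclidean Acceleration

Guzmán and Nemirovski (2015) consider $\ell_p$ balls with $2\le p\le\infty$. They show that a deterministic method using $T\le n$ gradients has worst-case error $\Omega\big(LR^2/(\min\{p,\ln n\}T^{1+2/p})\big)$. Finite-difference implementations of first-order methods therefore cannot reach our bounds for $p>2$.

Random coordinates can bypass this barrier. Sidford and Tian (2018) use them for $\ell_\infty$ regression. Accelerated coordinate descent (Nesterov, 2012), run in a Hadamard basis, gives $O(n\sqrt Q)$ for unconstrained $\ell_\infty$-smooth problems. Our question is what can be done without randomness.

### 2.3 Optimization with Stale Gradients

CoCD, WASP (Rakita et al., 2025) and SEGA (Hanzely et al., 2018) correct a stored derivative with new measurements. Compressed-sensing estimators (Wang et al., 2018; Cai et al., 2022) assume sparse or compressible gradients. We apply their minimum-norm decoding to gradient differences, whose size we prove to be small. The dyadic schedule is borrowed from binary counters (Dwork et al., 2010). It also resembles the lazy updates of Cohen, Lee and Song (2019).

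## 3 Preliminaries

### 3.1 Problem Formulation and Notation

Let $n\ge2$, $J=\lceil\log_2n\rceil$ and $N=2^J$. Throughout, $f:\mathbb R^n\to\mathbb R$ is $L$-smooth in a known norm:
$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|.$$
We minimize $F=f+\phi$, where $\phi$ is a known proper closed convex function, such as the indicator of a constraint set. Only evaluations of $f$ are charged. Tildes on $O$ and $\Omega$ hide polylogarithmic factors in $n$ and $Q$.

A norm is *sign-invariant* if changing signs of coordinates preserves it. It is *symmetric* if permutations also preserve it. We write $\operatorname{abs}(\cdot)$ for the entrywise absolute value. For a standard Gaussian vector $G$, put
$$w=\mathbb E\|G\|,\qquad b=\max_{\|x\|\le1}\|x\|_2.$$

### 3.2 Recovery Bases

Steps are taken in a second norm $|\cdot|$, with dual $|\cdot|_*$. On first reading it may be taken to be Euclidean. Given an orthonormal basis $u_1,\dots,u_n$, let $P_k$ be the orthogonal projection onto its first $\min\{k,n\}$ vectors.

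**Definition 3.1 (Recovery Constant).** The basis has recovery constant $\Theta$ if $|e|_*^2\le\Theta\|e\|_*^2$ for all $e$ and, for every $k\in\{1,2,4,\dots\}$,
$$P_ke=0\quad\Longrightarrow\quad |e|_*^2\le\frac\Theta k\|e\|_*^2 .$$

**Lemma 3.2.** If $|\cdot|$ is Euclidean, some basis has $\Theta=16w^2$. For $\|\cdot\|_\infty$ this gives $\Theta\le32\ln(2n)$.

*Proof.* See Appendix C. ∎

The basis is fixed once and serves every objective. The finite-difference gradient is
$$\tilde\nabla f(x)=\sum_i\frac{f(x+hu_i)-f(x-hu_i)}{2h}\,u_i .$$
Computing $P_k\tilde\nabla f(x)$ costs at most $2k$ values. Smoothness gives
$$\|\tilde\nabla f(x)-\nabla f(x)\|_*\le\zeta:=\tfrac{Lh}2\textstyle\sum_i\|u_i\|^2\|u_i\|_*,$$
so any tolerance $\zeta>0$ can be reached by choosing $h$.

## 4 Methodology: Dyadic Coherent Descent

### 4.1 The Update Cycle

For $1\le t<N$, let the budget $B_t$ be the largest power of two dividing $t$. Let $\pi(t)=t-B_t$. A cycle starts at $x_0\in\operatorname{dom}\phi$ with $\hat g_0=\tilde\nabla f(x_0)$. It performs the following for $t=0,\dots,N-1$.

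**Refresh** (if $t\ge1$). Make the smallest change to the stale estimate that explains the new measurements:
$$\hat g_t\in\arg\min_z\big\{\|z-\hat g_{\pi(t)}\|_*:\ P_{B_t}z=P_{B_t}\tilde\nabla f(x_t)\big\}.\tag{1}$$

**Descent.**
$$x_{t+1}\in\arg\min_x\Big\{\langle\hat g_t,x\rangle+\phi(x)+\frac1{2\alpha}|x-x_t|^2\Big\}.\tag{2}$$

A cycle costs at most $N(J+2)$ values and keeps $O(J)$ buffers.

**Relation to CoCD.** With the Euclidean norm, (1) overwrites the measured coordinates and leaves the others stale, as CoCD does. With other norms, it also infers how the unmeasured coordinates have changed.

### 4.2 Acceleration

Let $\mathcal X$ be a nonempty closed convex subset of $\{\|x\|\le R\}$. Let $\psi$ be 1-strongly convex in $|\cdot|$, with $0\le\psi(x)\le D\|x\|^2$. The outer loop is a dual-averaging form of the contracting proximal method of Doikov and Nesterov (2020).

Given $T\ge1$ and $y_0\in\mathcal X$, set
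$$\alpha=\frac1{2560L\Theta J^2},\qquad\lambda=\frac8{N\alpha},\qquad\zeta=\frac{LR}{2T\sqrt N},\qquad A_j=\frac{j(j+1)}2 .$$
Let $\Psi_0$ equal $\lambda\psi$ on $\mathcal X$ and $+\infty$ elsewhere. For $j=1,\dots,T$:

1. Define $f_j(v)=A_jf\big((A_{j-1}y_{j-1}+jv)/A_j\big)$. Use tolerance $\zeta$ for its finite differences.
2. Start at the minimizer of $\langle\tilde\nabla f_j(y_0),\cdot\rangle+\Psi_{j-1}$. Run $\lceil\log_{4/3}(10T^2)\rceil$ cycles on $f_j+\Psi_{j-1}$, obtaining $v_j$.
3. Set $y_j=(A_{j-1}y_{j-1}+jv_j)/A_j$ and
$$\Psi_j(v)=\Psi_{j-1}(v)+jf(y_j)+\langle\tilde\nabla f_j(v_j),v-y_j\rangle.$$

## 5 Theoretical Analysis

### 5.1 Approximation Error

Write $g_t=\nabla f(x_t)$, $F_t=F(x_t)$ and $e_t=|\hat g_t-g_t|_*$. Define
$$c_t=F_t-F_{t+1}+2\alpha e_t^2 .$$

**Lemma 5.1 (Square-Root Coherence).** Let $f$ be convex and $\alpha L\Theta\le1/2$. For arbitrary vectors $\hat g_t$ in (2), we have $c_t\ge0$ and
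$$\|g_t-g_s\|_*^2\le20L\sum_{v=s}^{t-1}c_v\qquad(s<t).$$

**Theorem 5.2 (Tracking Error).** Let $f$ be convex and $\alpha\le1/(1280L\Theta J^2)$. Every cycle of DCD satisfies
$$\sum_{t=0}^{N-1}|\hat g_t-g_t|_*^2\le640L\Theta J^2(F_0-F_N)+150\,\Theta J^2N\zeta^2 .$$

*Proofs.* See Appendix A. ∎

**Interpretation.** Under $\ell_\infty$ smoothness, the total squared error over about $n$ steps is $O(L\log^3n)$ times the progress made, plus a term that vanishes with $h$.

### 5.2 Global Convergence Analysis

**Theorem 5.3 (Linear Convergence).** In the setting of Theorem 5.2, let $F^*=\inf F$ be finite. Assume the Polyak–Łojasiewicz (PŁ) inequality $|r|_*^2\ge2\mu(F(x)-F^*)$ for all $x$ and all $r\in\partial F(x)$. With $\rho=N\alpha\mu$,
$$F_N-F^*\le\Big(1-\frac{\rho}{8+3\rho}\Big)(F_0-F^*)+\frac{N\zeta^2}{8L}.$$

*Proof.* See Appendix B. ∎

For $\rho\le1$, this is the rate of exact proximal gradient descent with step $\alpha$, up to a constant. On the $\ell_\infty$-smooth class, exact gradient descent requires $\alpha\le2/L$, and undamped CoCD with $B=1$ requires $\alpha\le2/(nL)$. DCD allows $\alpha$ of order $1/(L\log^3n)$.

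**Theorem 5.4 (Acceleration).** Let $f$ be convex and put $\chi=\Theta D/n$. The method of Section 4.2 uses $O(nJT\log(2T))$ values and returns $y_T\in\mathcal X$ with
$$f(y_T)-\min_{\mathcal X}f\le(14+40960\,\chi J^2)\,\frac{LR^2}{T^2}.$$

*Proof.* See Appendix B. ∎

**Theorem 5.5 (Geometry).** The step norm, the basis and $\psi$ can be chosen as follows.

(a) For every norm, $\chi=8b^2w^2/n$ is attainable. This is $O(\log n)$ for $\ell_p$ and Schatten-$p$ norms with $2\le p\le\infty$. After rescaling the blocks, it is also $O(\log n)$ for every layerwise spectral norm $\max_l\gamma_l\|X_l\|_{\rm op}$, $\gamma_l>0$.

(b) For every symmetric norm, $\chi=O(\log^7n)$ is attainable.

**Corollary 5.6 (Deterministic Optimality).** Let $Q\ge1$. For the norms listed in (a), and for all symmetric norms, a deterministic method minimizes a convex $L$-smooth function over $\mathcal X$ to accuracy $\varepsilon$ with $\tilde O(n\sqrt Q)$ values.

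For the norms listed in (a), with $\mathcal X$ the whole ball, every randomized method needs $\tilde\Omega(n\sqrt Q)$ values when $C\log n\le Q\le n^2$. Here $C$ is an absolute constant.

*Proofs.* See Appendix C. ∎

Without constraints, the same basis also handles nonconvex objectives. This last guarantee does not use stale information.

**Proposition 5.7 (Nonconvex Objectives).** Let $\phi=0$ and $f(x_0)-\inf f\le\Delta$. A deterministic method finds $x$ with $|\nabla f(x)|_*\le\eta$ using at most $144(J+1)^2\Theta L\Delta/\eta^2$ values.

*Proof.* See Appendix B. ∎

Under $\ell_\infty$ smoothness this count depends on $n$ only through $\log^3n$. Under the PŁ inequality, taking $\eta^2=\mu\Delta$ halves the gap bound with $O((L/\mu)\log^3n)$ values.

### 5.3 Limits of Determinism

**Theorem 5.8 (Lower Bound).** Let $n$ be sufficiently large and let $1\le T\le n^{1/13}$ be an integer. There is a sign-invariant norm on $\mathbb R^n$ with the following property.

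Consider any deterministic method that makes fewer than $T\lfloor n/4\rfloor$ exact evaluations, anywhere in $\mathbb R^n$. There is a convex $L$-smooth $f$, with a global minimizer of norm at most $R$, on which its output $\hat x$ satisfies
$$f(\hat x)-\min f\ge\frac{LR^2}{2048\,T\log_2(4T)} .$$

*Proof.* See Appendix D. ∎

The Frank–Wolfe method with full finite differences uses $O(nQ)$ values in every norm. Theorem 5.8 is therefore tight up to a logarithm.

## 6 Evaluation

We compare proved query bounds and report no experiments. The table omits logarithms and assumes that $n$ is large relative to $Q$.

| Norm | Full finite differences | Accelerated DCD | Lower bound |
|---|---|---|---|
| $\ell_p$, $2<p<\infty$ | $nQ^{p/(p+2)}$ | $n\sqrt Q$ | $n\sqrt Q$, randomized |
| $\ell_\infty$, spectral | $nQ$ | $n\sqrt Q$ | $n\sqrt Q$, randomized |
| Worst symmetric norm | $nQ$ | $n\sqrt Q$ | $n\sqrt Q$, randomized |
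| Worst sign-invariant norm | $nQ$ | no gain | $nQ$, deterministic |

On the cube with $Q=n$, the cost falls from about $n^2$ to about $n^{3/2}$. This is consistent with the Guzmán–Nemirovski bound. DCD visits many points and pays little at most of them.

## 7 Conclusion and Future Work

**Theoretical Contributions.** Temporal coherence yields polynomial worst-case savings for deterministic ZO methods. Permutation and sign symmetry together guarantee the accelerated rate. Sign symmetry alone does not.

**Limitations and Future Directions.** The results concern queries, and the constants are large. The bases come from a probabilistic existence argument, and each refresh solves a convex program. The gain depends on the geometry: the $\ell_\infty$ smoothness constant can be $n$ times the Euclidean one. We leave open tracking for constrained nonconvex problems, and the extension of Theorem 5.5(b) to all unitarily invariant norms.

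## Appendix A. Proofs of Error Bounds

### Proof of Lemma 5.1

By duality, Definition 3.1 gives $\|x\|\le\sqrt\Theta\,|x|$. Hence $f$ is $L\Theta$-smooth in $|\cdot|$.

Put $d_t=|x_{t+1}-x_t|$. Optimality in (2) gives a vector $\xi_t$ with
$$|\xi_t|_*=d_t/\alpha,\qquad\langle\xi_t,x_{t+1}-x_t\rangle=d_t^2/\alpha,\qquad-\hat g_t-\xi_t\in\partial\phi(x_{t+1}).$$
Smoothness and the subgradient inequality yield
$$F_{t+1}-F_t\le e_td_t-\frac{d_t^2}\alpha+\frac{L\Theta}2d_t^2\le\alpha e_t^2-\frac{d_t^2}{2\alpha}.$$
Thus $c_t\ge d_t^2/(2\alpha)+\alpha e_t^2$.

The vector $r_{t+1}=g_{t+1}-\hat g_t-\xi_t$ lies in $\partial F(x_{t+1})$, and $|r_{t+1}|_*\le3d_t/(2\alpha)+e_t$. Consequently
$$|F_t-F_{t+1}|\le c_t,\qquad d_t\le\sqrt{2\alpha c_t},\qquad|r_{t+1}|_*\le\sqrt{8c_t/\alpha}.\tag{3}$$

Fix $s<t$. Let $S=\sum_{v=s}^{t-1}c_v$ and $m=(x_s+x_t)/2$. Choose $i\in\{s,\dots,t-1\}$ with $c_i$ smallest. By (3), $|r_{i+1}|_*d_v\le4c_v$ for every $v$ in this range. Also $|m-x_{i+1}|\le\frac12\sum_{v=s}^{t-1}d_v$. Therefore
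$$F(m)\ge F_{i+1}-2S,\qquad\tfrac12(F_s+F_t)\le F_{i+1}+\tfrac12S .$$
Since $\phi$ is convex, it follows that $\frac12(f(x_s)+f(x_t))-f(m)\le\frac52S$.

In any norm, a convex $L$-smooth function satisfies
$$f(x)\ge f(m)+\langle\nabla f(m),x-m\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(m)\|_*^2$$
(Nesterov, 2018, Theorem 2.1.5). Averaging over $x\in\{x_s,x_t\}$ gives
$$\tfrac1{8L}\|g_t-g_s\|_*^2\le\tfrac12(f(x_s)+f(x_t))-f(m)\le\tfrac52S.\qquad∎$$

### Proof of Theorem 5.2

Write $\tilde g_t=\tilde\nabla f(x_t)$. For $t\ge1$, either $\pi(t)=0$ or $B_{\pi(t)}>B_t$. In both cases $P_{B_t}\hat g_{\pi(t)}=P_{B_t}\tilde g_{\pi(t)}$. So $\hat g_{\pi(t)}+\tilde g_t-\tilde g_{\pi(t)}$ is feasible in (1).

It follows that
$$\delta_t=(\hat g_t-\hat g_{\pi(t)})-(\tilde g_t-\tilde g_{\pi(t)})$$
satisfies $P_{B_t}\delta_t=0$ and $\|\delta_t\|_*\le2\|\tilde g_t-\tilde g_{\pi(t)}\|_*$. Definition 3.1 gives
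$$B_t|\delta_t|_*^2\le4\Theta\big(2\|g_t-g_{\pi(t)}\|_*^2+8\zeta^2\big).$$

The error $\hat g_t-\tilde g_t$ is the sum of $\delta_s$ over the nonzero indices $s$ in the chain $t,\pi(t),\pi^2(t),\dots$. Each chain has at most $J$ such indices. An index $s$ occurs in exactly $B_s$ chains, those with $s\le t<s+B_s$. Hence
$$\sum_t|\hat g_t-\tilde g_t|_*^2\le J\sum_sB_s|\delta_s|_*^2 .$$

Let $C_N=\sum_{t<N}c_t$. For each of the $J$ values of $B_s$, the intervals $[\pi(s),s)$ are disjoint. Lemma 5.1 therefore gives $\sum_s\|g_s-g_{\pi(s)}\|_*^2\le20LJC_N$. Using $e_t^2\le2|\hat g_t-\tilde g_t|_*^2+2\Theta\zeta^2$, we obtain
$$\sum_te_t^2\le320L\Theta J^2C_N+66\,\Theta JN\zeta^2.\tag{4}$$

Now $C_N=F_0-F_N+2\alpha\sum_te_t^2$. Substituting (4) and the bound on $\alpha$ gives
$$C_N\le2(F_0-F_N)+\frac{N\zeta^2}{4L}.\tag{5}$$
Inserting (5) into (4) proves the theorem. ∎

## Appendix B. Proofs of Convergence

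### Proof of Theorem 5.3

Choose $i$ with $c_i\le C_N/N$. By (3) and the PŁ inequality,
$$F_{i+1}-F^*\le\frac{4c_i}{\alpha\mu}\le\frac{4C_N}\rho.$$
Also $F_N\le F_{i+1}+C_N$. Put $\Delta_t=F_t-F^*$. Then (5) gives
$$\Delta_N\le\Big(2+\frac8\rho\Big)\Big(\Delta_0-\Delta_N+\frac{N\zeta^2}{8L}\Big).$$
Solving for $\Delta_N$ proves the claim. ∎

### Proof of Theorem 5.4

**Inner accuracy.** The function $f_j$ is convex and $2L$-smooth, because $j^2\le2A_j$. The sum $f_j+\Psi_{j-1}$ is $\lambda$-strongly convex in $|\cdot|$. It therefore satisfies the PŁ inequality with $\mu=\lambda$, so $\rho=8$.

On $\mathcal X$, the function $f_j$ exceeds its linearization at $y_0$ by at most $4LR^2$. The starting gap in step 2 is thus at most $4LR^2+2R\zeta\le5LR^2$. By Theorem 5.3, each cycle multiplies the gap by at most $3/4$ and adds at most $N\zeta^2/(16L)$. So $v_j$ has gap at most $LR^2/T^2$.

For $v\in\mathcal X$, compare $v_j$ with $v_j+(v-v_j)/T$. Use smoothness of $f_j$, convexity of $\Psi_{j-1}$, and $\nabla f_j(v_j)=j\nabla f(y_j)$. This gives
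$$\Psi_{j-1}(v)+j\langle\nabla f(y_j),v-v_j\rangle\ge\Psi_{j-1}(v_j)-\frac{5LR^2}T .$$

**Outer recursion.** Since $2R\zeta\le LR^2/T$, the last inequality implies
$$\min\Psi_j\ge\min\Psi_{j-1}+jf(y_j)+j\langle\nabla f(y_j),v_j-y_j\rangle-\frac{6LR^2}T .$$
We have $j(v_j-y_j)=A_{j-1}(y_j-y_{j-1})$. By convexity, the two middle terms sum to at least $A_jf(y_j)-A_{j-1}f(y_{j-1})$.

Sum over $j$, and evaluate $\Psi_T$ at a minimizer $x^*$ of $f$ on $\mathcal X$:
$$A_Tf(y_T)-6LR^2\le\Psi_T(x^*)\le\lambda DR^2+A_Tf(x^*)+LR^2 .$$
Finally, $\lambda D\le20480\chi J^2L$ and $A_T\ge T^2/2$. Each outer iteration costs $O(nJ\log(2T))$ values. ∎

### Proof of Proposition 5.7

Set $\theta=\eta/(3(J+1)\sqrt\Theta)$, $\zeta=\theta/4$ and $K=4L\Delta/\theta^2$. At the current point, write $\tilde g=\tilde\nabla f(x)$. By Hahn–Banach,
$$m_k:=\max\{\langle\tilde g,u\rangle:u=P_ku,\ \|u\|\le1\}=\min\{\|z\|_*:P_kz=P_k\tilde g\}.$$

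Test $k=1,2,4,\dots$ up to $\min\{K,N\}$. At the first $k$ with $m_k\ge\theta\sqrt k$, move by $-\theta\sqrt k\,u/L$, where $u$ attains the maximum. Then repeat from the new point. If no test succeeds, stop.

A successful round costs at most $2k$ values and lowers $f$ by at least $k\theta^2/(4L)$. These rounds cost at most $2K$ in total, and the last round costs at most $2K$. This gives the stated count.

At the final point, no $k>K$ could pass the test, since its step would lower $f$ by more than $\Delta$. Thus $m_k<\theta\sqrt k$ for every power of two $k\le N$.

Let $z_k$ attain the minimum. Then $z_N=\tilde g$ and $P_k(z_{2k}-z_k)=0$. Definition 3.1 gives $|z_1|_*\le\theta\sqrt\Theta$ and $|z_{2k}-z_k|_*\le3\theta\sqrt\Theta$. Hence $|\nabla f(x)|_*\le(3J+2)\theta\sqrt\Theta\le\eta$. ∎

## Appendix C. Proofs of the Geometric Bounds

**Nesting.** Suppose that for each $k\ge1$ there is a subspace $V_k$ with
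$$\dim V_k<k,\qquad|e|_*^2\le\frac{\Theta_0}k\|e\|_*^2\quad\text{for all }e\perp V_k.\tag{6}$$
For a power of two $k\ge2$, the space $V_1+V_2+V_4+\dots+V_{k/2}$ has dimension below $k$. An orthonormal basis adapted to these increasing spaces has recovery constant $2\Theta_0$.

### Proof of Lemma 3.2

This is the classical low-$M^*$ estimate. We verify (6) with $\Theta_0=8w^2$.

For $k=1$, use $\sqrt{2/\pi}\,\|e\|_2=\mathbb E|\langle G,e\rangle|\le w\|e\|_*$.

For $k\ge2$, let $m=k-1$ and let $\Gamma$ be an $m\times n$ standard Gaussian matrix. For a nonempty closed subset $S$ of the Euclidean sphere, Gordon's (1988) inequality gives
$$\mathbb E\min_{e\in S}\|\Gamma e\|_2\ge\frac m{\sqrt{m+1}}-\mathbb E\max_{e\in S}\langle G,e\rangle .$$
Take $S=\{e:\|e\|_2=1,\ \|e\|_*\le\sqrt m/(2w)\}$. Either $S$ is empty or the right side is positive. So some $\Gamma$ has kernel disjoint from $S$. Its row space satisfies (6), because $4/m\le8/k$. ∎

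### Proof of Theorem 5.5(a)

Use Lemma 3.2 and $\psi=\frac12\|\cdot\|_2^2$, so that $D=b^2/2$. The examples follow from standard Gaussian estimates.

- For $\ell_p$, we have $b=n^{1/2-1/p}$ and $w\le n^{1/p}\sqrt{2\ln(2n)}$.
- For Schatten-$p$ on $a\times a'$ matrices with $a\le a'$, we have $b=a^{1/2-1/p}$ and $w\le2a^{1/p}\sqrt{a'}$.
- For blocks with sides $a_l\le a_l'$, rescale so that $\gamma_l=1/\sqrt{a_l'}$. Then $b^2\le n$, and Gaussian concentration gives $w\le2+\sqrt{2\ln n}$. ∎

### Proof of Theorem 5.5(b)

The dual norm is also symmetric. Let $q$ range over the powers of two in $[1,n]$. Let $\nu_q$ be the dual norm of the indicator of a $q$-element set. For a vector $e$, let $e^*_q$ be its $q$-th largest absolute entry, and let $\tau_q^2$ be the mean of its $q$ largest squared entries.

**The step norm.** Let $S_q$ contain each coordinate independently with probability $1/q$. Define
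$$|e|_*^2=\sum_q\nu_q^2\,\mathbb E\|e_{S_q}\|_{J+1}^2 .$$
We have $\|\cdot\|_\infty\le\|\cdot\|_{J+1}\le2\|\cdot\|_\infty$. The set $S_q$ meets the top $q$ coordinates with probability at least $1/2$. Also $\mathbb E\|e_{S_q}\|_\infty^2\le(e_q^*)^2+\tau_q^2$. Hence
$$\tfrac12\sum_q\nu_q^2(e_q^*)^2\le|e|_*^2\le8\sum_q\nu_q^2\tau_q^2.\tag{7}$$

Grouping the entries of ranks $q,\dots,2q-1$ gives
$$\|e\|_*\le\sum_q\nu_qe_q^*\le\sqrt{2(J+1)}\,|e|_*.$$
By duality, $|x|^2\le2(J+1)\|x\|^2$.

For $r\ge2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-smooth in $\ell_r$ (Ball et al., 1994). Summing its quadratic upper bounds shows that $\frac12|\cdot|_*^2$ is $J$-smooth in $|\cdot|_*$. By conjugate duality, $\psi=\frac J2|\cdot|^2$ is 1-strongly convex in $|\cdot|$. We may take $D=J(J+1)$.

**The measurements.** Split $\{1,\dots,n\}$ repeatedly into nearly equal halves, keeping singletons. This gives $J+1$ nested partitions, ending in singletons. A parent block is at most three times as large as its child.

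Fix $k$ and put $\sigma=(J+1)n/k$. On each block $I$, apply the estimate (6) from Lemma 3.2 to $\ell_\infty^I$, with $\lceil|I|/\sigma\rceil$ in place of $k$. This imposes fewer than $|I|/\sigma$ linear conditions on that block, and fewer than $k$ in total. Every $e$ satisfying them obeys
$$\operatorname{avg}_Ie_i^2\le H^2\big(\operatorname{avg}_I|e_i|\big)^2\quad\text{on every block }I,\qquad H^2=16\sigma\ln(2n).\tag{8}$$

**Recovery.** We use a Calderón–Zygmund stopping argument. Fix such an $e\neq0$ and a value of $q$. Let $U$ be the union of the maximal blocks whose mean square exceeds $\tau_q^2/4$.

We claim that $|U|\ge q$. This is clear if the root is selected. Otherwise each selected block has mean square at most $3\tau_q^2/4$, by comparison with its parent. Outside $U$, every squared entry is at most $\tau_q^2/4$. So
$$q\tau_q^2\le\tfrac34|U|\tau_q^2+\tfrac14q\tau_q^2,$$
which proves the claim.

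Let $E_\ell$ average over the blocks of partition $\ell$. It is an average of permutations, so it does not increase $\|\cdot\|_*$. By (8), the vector $\sum_\ell E_\ell\operatorname{abs}(e)$ is at least $\tau_q/(2H)$ on $U$. Sign-invariant norms are monotone in the absolute entries, so
$$\nu_q\tau_q\le2H(J+1)\|e\|_* .$$
By (7), $|e|_*^2\le32H^2(J+1)^3\|e\|_*^2$. This is (6) with $\Theta_0=O(nJ^5)$. Hence $\chi=O(J^7)$. ∎

### Proof of Corollary 5.6

The upper bound follows from Theorems 5.4 and 5.5.

For the lower bound we use Theorem 3.1 of Dorn et al. (2026), in the following form. Suppose a linear map $\Pi:\mathbb R^n\to\mathbb R^m$ satisfies $\|\Pi x\|_2\le\|x\|$. Suppose the image of $\{\|x\|\le R\}$ contains a Euclidean ball of radius $\varrho$, and $\varepsilon\le L\varrho^2/32$. Then any randomized method that succeeds with probability $2/3$ on every convex $L$-smooth function with a minimizer of norm at most $R$ needs at least
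$$\frac m{4096}\min\Big\{m,\sqrt{L\varrho^2/\varepsilon}\Big\}$$
values.

Take $E=V_{\lceil n/2\rceil}^\perp$ from Lemma 3.2. Then $\dim E\ge n/2$, and $\|e\|_*\ge\sqrt n\|e\|_2/(4w)$ on $E$. Let $\Pi$ be the orthogonal projection onto $E$, divided by $b$. Comparing support functions allows $\varrho=R\sqrt n/(4bw)$. For the listed norms this is $\Omega(R/\sqrt{\log n})$. ∎

## Appendix D. Proof of the Lower Bound

Put $s=\lfloor n^{1/3}\rfloor$, $M=n^4$ and $\beta=(12\ln n+1)/\sqrt s$. For large $n$ we have $48T^2\beta\le1$.

**Lemma D.1.** For large $n$, there are nonnegative Euclidean unit vectors $a_1,\dots,a_M$ whose supports cover all coordinates and which have these properties.

1. For each orthogonal projection $P$, all but $2n^2$ indices $j$ satisfy $a_i^\top\operatorname{abs}(P)a_j\le\beta$ for every $i\ne j$.
2. For each $v$, all but $n^2$ indices $j$ satisfy $|\langle v,a_j\rangle|\le\beta\|v\|_2$.
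3. For each orthogonal projection $P$ of rank at least $3n/4$, at least $M/3$ indices satisfy $\|Pa_j\|_2^2\ge1/2$.

*Proof.* Let $a_j=\mathbf 1_{S_j}/\sqrt s$, where the $S_j$ are independent uniform $s$-element sets.

Suppose $x_1,\dots,x_n\in[0,c]$ and $\frac sn\sum_lx_l\le c$. Sampling without replacement has no larger exponential moments than sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb E\exp(\sum_{l\in S_j}x_l/c)\le e^{e-1}<6$, and
$$\Pr\Big[\sum_{l\in S_j}x_l>12c\ln n\Big]\le p:=6n^{-12}.\tag{9}$$

*Property 1.* Fix $P$. Join distinct $i,j$ if $a_i^\top\operatorname{abs}(P)a_j>12\ln n/\sqrt s$.

Given $S_i$, the numbers $x_l=\sum_{k\in S_i}|P_{kl}|$ are at most $\sqrt s$ and sum to at most $s\sqrt n$. Since $s^3\le n$, (9) applies with $c=\sqrt s$. So an edge has probability at most $p$, conditionally on either endpoint. Removing leaves one at a time shows that a specified forest with $n^2$ edges appears with probability at most $p^{n^2}$.

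The projections have a $1/n$-net in operator norm of size at most $(3n)^{n^2}$. The probability that some net point has such a forest is at most $(3nM^2p)^{n^2}=o(1)$. A graph without such a forest has fewer than $2n^2$ nonisolated vertices. Passing to a net point changes $a_i^\top\operatorname{abs}(P)a_j$ by at most $s/n\le1/\sqrt s$. Thus property 1 holds with probability $1-o(1)$.

*Property 2.* For a unit vector $v$, apply (9) with $x_l=|v_l|$ and $c=1$. The probability of $n^2$ exceptional indices is at most $(Mp)^{n^2}$. A union bound over a $1/n$-net of the sphere, of size at most $(3n)^n$, gives property 2 with probability $1-o(1)$.

*Property 3.* By Chebyshev's inequality, with probability at least $3/4$ the matrix $\frac1M\sum_ja_ja_j^\top$ is within $2/n^2$, in Frobenius norm, of its mean
$$\frac1nI+\frac{s-1}{n(n-1)}(\mathbf 1\mathbf 1^\top-I).$$
Its diagonal is then positive, so the supports cover all coordinates. The average of $\|(I-P)a_j\|_2^2$ is at most $\frac14+\frac sn+2n^{-3/2}\le\frac13$. Markov's inequality gives property 3. ∎

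### Proof of Theorem 5.8

**The norm.** Let $\|g\|_*$ be the sum of the $T$ largest numbers among $\langle\operatorname{abs}(g),a_j\rangle$. This is a sign-invariant norm, and so is its dual $\|\cdot\|$. We have $\|g\|_*\le T\|g\|_2$, and hence $\|x\|_2\le T\|x\|$.

**A local smooth maximum.** Put $\delta=1/(16T)$, $r=\log_2(4T)$ and $r'=r/(r-1)$. For a list $z$ of at most $T+2$ numbers, define
$$\Phi(z)=\max_{\lambda\ge0,\ \sum_i\lambda_i=1}\Big\{\langle\lambda,z\rangle-\frac\delta2\|\lambda\|_{r'}^2\Big\}.$$
This function is convex and nondecreasing, and $\Phi(z)\ge\max_iz_i-\delta/2$. The penalty is $\delta/(4(r-1))$-strongly convex in $\ell_1$. So $\nabla\Phi$ is $4(r-1)/\delta$-Lipschitz from $\ell_\infty$ to $\ell_1$, with values in the simplex.

If $z_i\le z_j-\delta$, deleting $z_i$ does not change $\Phi$. Indeed, moving the mass $\lambda_i$ to coordinate $j$ gains at least $\delta\lambda_i$ and raises the penalty by at most $\delta\lambda_i$.

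**The objective.** It is $f=\Phi(z_0,\dots,z_{T+1})$, where
$$z_0=-\tfrac14,\qquad z_t(x)=\langle g_t,x\rangle-2t\delta\quad(1\le t\le T),\qquad z_{T+1}(x)=\sqrt{1+\|x\|_2^2/T^2}-2 .$$
The vectors $g_t$ are chosen as the method runs.

**The adversary.** Count the output as a query. Pad the run to $T$ stages of $\lfloor n/4\rfloor$ queries each. In stage $t$, answer a query $x$ with
$$\Phi\big(z_0,z_1(x),\dots,z_{t-1}(x),-2t\delta,z_{T+1}(x)\big).$$
After the stage, let $P$ project onto the orthogonal complement of that stage's queries. Choose an unused index $j_t$ that satisfies the inequalities in properties 1 and 3 for $P$. Require also the inequality in property 2 for $v=Px$, for every earlier query $x$. Such an index exists because $M/3>2n^2+n^3T+T$.

Set $g_t=Pa_{j_t}$. Property 1 gives $\|g_t\|_*\le1+T\beta\le2$.

**Consistency.** Let $x$ be a query from stage $t$. Then $z_t(x)=-2t\delta$. For $t<i\le T$, we have $z_i(x)\le\beta\|x\|_2-2i\delta$.

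- If $\|x\|_2\le3T$, then $\beta\|x\|_2\le\delta$, so $z_i(x)\le z_t(x)-\delta$.
- If $\|x\|_2>3T$, then $z_{T+1}(x)\ge\|x\|_2/(3T)\ge\beta\|x\|_2\ge z_i(x)+\delta$.

In both cases the later pieces can be deleted. Every answer therefore equals $f(x)$. In particular $f(\hat x)\ge-\frac18-\frac\delta2$.

**The minimizer.** Let $x^*=-\sum_ta_{j_t}$. The indices are distinct, so $\|x^*\|\le1$. Properties 1 and 3 give
$$\langle g_t,x^*\rangle\le-\tfrac12+T\beta\le-\tfrac13.$$
Also $z_{T+1}(x^*)\le\sqrt2-2<-\frac13$. All pieces except $z_0$ can be deleted, so $f(x^*)=-\frac14-\frac\delta2$. This is the global minimum, since $f\ge z_0-\delta/2$ everywhere. The output has error at least $1/8$.

**Smoothness.** Every $z_i$ is convex, 2-Lipschitz and 1-smooth in $\|\cdot\|$. Hence $f$ is convex. By the chain rule its smoothness constant is at most
$$\frac{16(r-1)}\delta+1\le256\,Tr .$$
The function $\frac{LR^2}{256Tr}f(x/R)$ is therefore $L$-smooth and has a minimizer of norm at most $R$. Running the adversary in these units leaves error at least $LR^2/(2048\,Tr)$. ∎
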